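# Replay order alone can regulate the consolidation of several relationships in a high-dimensional linear student

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher-student-notebook model of Sun et al., the best amount of replay for a relationship depends on its predictability. But one memory holds several relationships, and they are replayed together. Can the notebook serve them all merely by choosing which memory to replay next? We answer this for a linear student with N Gaussian inputs, αN exactly reactivated memories, and any fixed number of noisy relationships, as N → ∞. At every load α > 0, some replay sequence, chosen using the stored data and the signal-to-noise ratios, brings all relationships arbitrarily close to Bayes-optimal generalization. The number of epochs does not grow with N. For α > 1, replay can even steer the student arbitrarily close to any weights of bounded mean square. This control is costly. At small α, two relationships of different predictability need exp(Ω(1/√α)) epochs to reach an accuracy that a student with separate learning rates reaches in one.

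## 1 The teacher-student-notebook framework with several relationships

Sun et al. [1] model systems consolidation with a teacher that generates experiences, a hippocampal notebook that stores them, and a neocortical student that learns from their replay. Replay should stop sooner for less predictable relationships. Their supplement ends by suggesting that the neocortex might do this regulating, because the relationships within a memory differ in predictability. We ask whether it has to.

**Teacher Network.** The inputs $x^1,\dots,x^P$ are the columns of $X\in R^{N\times P}$, with i.i.d. $\mathcal N(0,1/N)$ entries. The outputs $y^\mu=\bar Wx^\mu+\epsilon^\mu$ are the columns of $Y\in R^{K\times P}$. Relationship $k$ has signal-to-noise ratio (SNR) $\mathcal S_k\in[0,\infty)$. Its teacher weights have variance $s_k=\mathcal S_k/(1+\mathcal S_k)$ and its noise has variance $1-s_k$. Inputs, teacher weights and noise are independent centered Gaussians.

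**Student Network.** The weights $W\in R^{K\times N}$ start at zero. Replaying memory $\mu$ applies the update

$$W\leftarrow W+\eta\,(y^\mu-Wx^\mu)\,x^{\mu\top},\tag{1}$$

with one fixed rate $\eta\in(0,1]$ for all outputs. There is no weight decay. We call $R=Y-WX$ the *residual* of $W$.

**Notebook Network.** We idealize reactivation as exact. The notebook chooses a finite sequence of memories, with repetition allowed. It cannot edit, mix, or partially replay them. An *epoch* is $P$ replays.

## 2 Learning setting

We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, keeping $K$, $\eta$ and the SNRs fixed. "With high probability" (w.h.p.) means with probability tending to one. Unmarked norms are Euclidean or Frobenius.

The Bayes-optimal weights $W^*$ are the posterior mean of $\bar W$. If $y_k$ is row $k$ of $Y$, their rows and residuals are

$$w_k^*=\mathcal S_k\,r_k^*X^\top,\qquad r_k^*=y_k(I+\mathcal S_kX^\top X)^{-1}.\tag{2}$$

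For weights computed from $X$ and $Y$, the posterior expected generalization error, summed over relationships, exceeds its minimum by exactly

$$\Delta(W)=\|W-W^*\|^2/N .$$

For a set $A$ of memories, a subscript $A$ sets all columns outside $A$ to zero. We write $X_A^+$ for the pseudoinverse of $X_A$, and $\Pi_A=I-X_AX_A^+$.

We use two standard facts [2].

- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$.
- The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.

With union bounds, they give a constant $\delta_0\in(0,\min(1,\alpha/4))$ for which the following event $\Omega$ holds w.h.p.:

- $\|X\|_{\rm op}\le2+\sqrt\alpha$, and all entries of $X^\top X-I$ have magnitude at most $N^{-1/3}$.
- $\|Y\|\le2\sqrt{KP}$, and all entries of $Y$ have magnitude at most $\log N$.
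- Every set of at most $2\delta_0N$ inputs has all its singular values in $[1/2,2]$. We call such sets *small*.

## 3 Regulation policies & performance

We compare two policies.

**Notebook-regulated Replay.** The student follows Eq. (1), and the replay sequence is the only control.

**Student-regulated Replay.** Each memory is replayed once, and output $k$ uses its own learning rate $s_k$.

Despite the shared replay, the first policy can serve every relationship.

**Theorem 1.** *For every $\alpha>0$ and $\varepsilon>0$ there is a $T$, independent of $N$, such that w.h.p. some sequence of at most $T$ epochs gives $\Delta(W)\le\varepsilon$.*

Since $W^*$ is determined by the stored data and the SNRs, the sequence can be chosen from these alone.

Theorem 1 follows from a description of what replay can teach. Call $W^\dagger$ *$(\varepsilon,T)$-reachable* if some sequence of at most $T$ epochs ends within $\varepsilon\sqrt N$ of it.

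**Theorem 2.** *(a) Let $\alpha>1$. For all $\varepsilon,L_0>0$ there is a $T$ such that w.h.p. every $W^\dagger$ with $\|W^\dagger\|\le L_0\sqrt N$ is $(\varepsilon,T)$-reachable.*

*(b) Let $\alpha<1$ and $W^\infty=YX^+$. Let $\mathcal C$ consist of the weights whose rows lie in the span of the inputs and that satisfy*

$$(W^\infty-W)(W^\infty-W)^\top\preceq W^\infty W^{\infty\top}.$$

*W.h.p., no replay sequence leaves $\mathcal C$. Conversely, for every $\varepsilon>0$ there are $T$ and $\kappa_0>0$ such that w.h.p. every $W^\dagger\in\mathcal C$ with $\max_\mu\|y^\mu-W^\dagger x^\mu\|\le\kappa_0\sqrt N$ is $(\varepsilon,T)$-reachable.*

For example, above load one, faithful replay of true memories can teach approximately the opposite of the true rule.

The two policies differ greatly in cost.

**Theorem 3.** *There are absolute constants $C_0,\alpha_0>0$ with the following properties. For fixed $K\ge2$ and $T\ge1$, w.h.p. every notebook-regulated sequence of at most $T$ epochs satisfies*

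$$\sqrt{\Delta/\alpha}\ \ge\ \tfrac12|s_1-s_2|-C_0\sqrt\alpha\,(1+\log T).\tag{3}$$

*For $\alpha\le\alpha_0$, student-regulated replay gives $\Delta\le C_0K\alpha^2$ w.h.p.*

Thus the notebook needs $\log T\ge|s_1-s_2|/(4C_0\sqrt\alpha)-1$ merely to reach $\Delta\le\alpha(s_1-s_2)^2/16$. This is of the same order as the excess error of an untrained student.

Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3.

## 4 Notebook-regulated Replay Policy

Throughout this section we work on $\Omega$. The letter $C$ denotes constants depending only on $\alpha$. Constants in $O(\cdot)$ may also depend on $K$, the SNRs, and the stated norm bounds $L,L_0$.

### 4.1 Bouts and plans

A *bout* on a small set $A$ is the map $W\mapsto W+R_AX_A^+=W\Pi_A+Y_AX_A^+$, which fully learns the memories in $A$.

A *plan* is a sequence $W_0,\dots,W_n$ with small sets $A_1,\dots,A_n$, such that the rows of $W_t-W_{t-1}$ lie in the span of the inputs in $A_t$. Its *cost* is $\sum_t\|(Y-W_tX)_{A_t}\|^2$. A plan need not obey the learning rule, but the student can follow a cheap one closely.

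**Lemma 1.** *(a) The bouts on $A_1,\dots,A_n$ take any $W_0'$ to weights $W_n'$ with*

$$\|W_n'-W_n\|^2\le\|W_0'-W_0\|^2+4\,\mathrm{cost}.$$

*(b) For all $n$ and $\varepsilon$ there is a $T$ such that the outcome of any $n$ bouts from zero is $(\varepsilon,T)$-reachable.*

*Proof.* (a) With $A=A_t$,

$$W_t'-W_t=(W_{t-1}'-W_{t-1})\Pi_A+(Y-W_tX)_AX_A^+ .$$

The two terms are orthogonal, and $\|X_A^+\|_{\rm op}\le2$.

(b) Let $D$ be the difference between $W$ and the outcome of its bout on $A$. Replaying $\mu\in A$ preserves that outcome and lowers $\|D\|^2$ by at least $\eta\|Dx^\mu\|^2/2$. Since $\|DX_A\|\ge\|D\|/2$, the best $\mu$ multiplies $\|D\|^2$ by at most $1-\eta/(8P)$. So a bounded number of epochs approximates a bout to any fixed relative accuracy. Bouts are nonexpansive and increase norms by at most $2\|Y\|$, so the $n$ errors can be made to total at most $\varepsilon\sqrt N$. ∎

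### 4.2 Cancelling errors with crosstalk

A plan pays for the residual on the memories it touches. We cancel that residual temporarily, using the overlaps of these memories with a reserve set $Z$. The cancellation is shared among $J$ nested scales, each using a fraction of order $1/J$ of the reserve. Each scale takes the reserve memories with the largest overlaps. Gaussian overlaps are unbounded, so the cost tends to zero as $J$ grows.

**Lemma 2.** *For each $\delta\in(0,\delta_0]$ there are an integer $q$ and $\gamma\in(0,\delta_0]$ such that, for a fixed set $Z$ of $\lfloor\delta N\rfloor$ memories, the following holds w.h.p.*

*Take any set $B$ of at most $\gamma N$ memories outside $Z$, partitioned into $q$ possibly empty "leaves". Take any $V,\Xi\in R^{K\times P}$ supported on $B$, with $\|V_G\|\le b$ and $\Xi_GV_G^\top=0$ for every leaf $G$. Then from any $W$ with $R_Z=0$, there is a plan of at most $3q$ steps to $W+\Xi X^\top\Pi_Z$, with*

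$$\mathrm{cost}\le4\delta qb^2+3\|R_B-V\|^2+75\|\Xi\|^2 .$$

*Proof.* Put $\tau=2\sqrt K/\delta$, and let $p$ be the probability that a standard normal variable has magnitude at least $2\tau+2$. Put $J=\lceil2/p\rceil$ and $f=\lfloor|Z|/(2KJ)\rfloor$. Choose an integer $m\ge2$, $q=m^J$, and $0<\zeta\le1/(4q)$ such that

$$J\big(5\sqrt{KJ/m}+\zeta\big)\le\sqrt\delta/2.\tag{4}$$

We will take $\gamma\le\zeta^2/16$. Gaussian concentration then gives:

(∗) A centered Gaussian vector in at most $\gamma N$ dimensions, with covariance at most $4\sigma^2I/N$, has norm at most $\zeta\sigma$ except with probability $e^{-\zeta^2N/32}$.

**Construction.** First let the leaves, $V$ and $\Xi$ be deterministic, with $b=1$ and $\|\Xi\|\le1$. Arrange the leaves in an ordered $m$-ary tree of depth $J$, and identify each node $G$ with the union of its leaves. Let $G^-$ be the union of its earlier siblings. Let $\mathcal P_G$ project onto the span of the rows of $V_H$, over all strict ancestors $H$ of $G$. Its rank is at most $KJ$, and siblings share it.

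Each node receives a set $A(G)\subseteq Z$, starting with $Z$ at the root. At an internal node $G$, write $A=A(G)$. For each row $v$ of $V_G$, define

$$v'=v(I-\mathcal P_G),\qquad g=v'X^\top(X_A^+)^\top,\qquad\rho=-\frac{\|v'\|^2}{J\|g_F\|^2}\,g_F,$$

where $F\subseteq A$ indexes the $f$ entries of $g$ of largest magnitude. If $v'=0$, take $\rho=0$ and $F=\emptyset$. Stack the $K$ rows $\rho$ into $\rho^G$. Every child of $G$ receives $A$ with these $K$ sets $F$ removed.

Thus $|A(G)|\ge|Z|/2$ for all $G$. By induction, $A(G)$ is a function of $X_Z$ and $X\mathcal P_G$.

**Three estimates.** The probabilities below bound failure jointly with $\Omega$. Each conditional covariance bound uses only matrices on which we have conditioned.

*(i) The cancellation is cheap.* Given $X_Z$ and $X\mathcal P_G$, the vector $z=\sqrt Ng/\|v'\|$ is a centered Gaussian on $A$, with covariance eigenvalues in $[1/4,4]$. The sum $\sum_{\nu\in A}\min\{1,(|z_\nu|-\tau)_+\}$ has mean at least $p|A|$. It is a $2\sqrt{|A|}$-Lipschitz function of a standard Gaussian.

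Hence, except with probability $e^{-p^2|A|/32}$, at least $p|A|/2\ge f$ entries satisfy $|z_\nu|>\tau$. Since $f\ge\delta N/(4KJ)$ for large $N$,

$$\|\rho\|^2\le\frac{N\|v'\|^2}{J^2f\tau^2}\le\frac\delta J\|v\|^2 .$$

Summing over rows and over the $J$ levels of internal nodes gives

$$\sum_{G\text{ internal}}\|\rho^G\|^2\le\delta q.\tag{5}$$

*(ii) The cancellation is accurate.* Consider $\phi=\rho X_A^+X_B$, which has norm at most $4\|v\|$. Its component along $v'$ is exactly $-v'/J$. Condition also on $Xv'^\top$. The component of $\phi$ orthogonal to $v'$ and to the range of $\mathcal P_G$ is then Gaussian, and (∗) bounds its norm by $\zeta\|v\|$.

So $\phi+v/J$ is within $\zeta\|v\|$ of a vector of norm at most $5\|v\|$ in the range of $\mathcal P_G$. Restricting to $G$,

$$\|\rho^GX_A^+X_G+V_G/J\|\le(5\omega_G+\zeta)\|V_G\|,\qquad\omega_G=\|\mathcal P_GI_G\|_{\rm op}.$$

At the root $\omega_G=0$. Over a family of siblings, $\sum\omega_G^2\le\operatorname{rank}\mathcal P_G\le KJ$. At depth $j\ge1$ there are $m^{j-1}$ families, and $\|V_G\|^2\le q/m^j$. Hence $\sum\omega_G^2\|V_G\|^2\le qKJ/m$ on each level. Nodes on a level are disjoint, so adding the levels and using Eq. (4) gives

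$$\Big\|V+\sum_{G\text{ internal}}\rho^GX_{A(G)}^+X_G\Big\|\le\tfrac12\sqrt{\delta q}.\tag{6}$$

*(iii) Earlier moves do not disturb it.* Let $G$ be any node other than the root. By the orthogonality on each leaf, the rows of $\Xi_{G^-}$ are orthogonal to the range of $\mathcal P_G$. They also vanish on $Z\cup G$. So $\Xi_{G^-}X^\top$ is independent of $(X_Z,X\mathcal P_G,X_G)$.

Applying (∗) to each row gives $\|\Xi_{G^-}X^\top\Pi_{A(G)}X_G\|\le\zeta$. There are at most $2q$ nodes, so

$$\Big\|\sum_{G\ne\text{root}}\Xi_{G^-}X^\top\Pi_{A(G)}X_G\Big\|\le\tfrac12.\tag{7}$$

**Uniformity.** For large $N$, Eqs. (5)–(7) fail with probability at most $e^{-cN}$, where $c>0$ does not depend on $\gamma$. There are at most $(eqP/\gamma N)^{\gamma N}$ choices of leaves. For each, the admissible pairs $(V,\Xi)$ have a $\sqrt\delta/(16q)$-net consisting of at most $C_1^{2K\gamma N}$ admissible pairs, where $C_1$ depends only on $q$ and $\delta$. For small $\gamma$, a union bound covers all of these.

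For any admissible pair, use the sets $A(G)$ and matrices $\rho^G$ of a nearest net point. The map of $\Xi$ in Eq. (7) is linear with norm at most $8q$. So Eq. (5) still holds, and Eqs. (6) and (7) hold with doubled right sides.

For general $b$ and $\Xi$, normalize them and then multiply each $\rho^G$ by $b$. The three bounds become $\delta qb^2$, $\sqrt{\delta q}\,b$ and $\|\Xi\|$.

**The plan.** We visit nodes recursively from the root. The residual vanishes on $A(G)$ whenever a visit to $G$ begins.

At a leaf, take one step on $A(G)\cup G$, adding $\Xi_GX^\top\Pi_{A(G)}$ to the weights.

At an internal node, proceed as follows.

1. Take a step on $A(G)$ that adds $-\rho^GX_{A(G)}^+$. The residual on $A(G)$ becomes $\rho^G$, so the cost is $\|\rho^G\|^2$. The residual on the children's set stays zero.
2. Visit the children in order.
3. Perform a bout on $A(G)$, at zero cost.

A complete visit adds $\Xi_GX^\top$ plus a matrix with rows in the span of the inputs in $A(G)$, and it leaves the residual on $A(G)$ at zero. Its net effect is therefore $\Xi_GX^\top\Pi_{A(G)}$. At the root this is the required displacement, and there are at most $3q$ steps.

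Record the residual on each leaf just after its step. The sum of these disjointly supported matrices is

$$R_B+\sum_{G\text{ internal}}\rho^GX_{A(G)}^+X_G-\sum_{G\ne\text{root}}\Xi_{G^-}X^\top\Pi_{A(G)}X_G-\sum_{G\text{ leaf}}\Xi_GX^\top\Pi_{A(G)}X_G .$$

The last sum has norm at most $4\|\Xi\|$, so the whole expression has norm at most $\|R_B-V\|+\sqrt{\delta q}\,b+5\|\Xi\|$. Its squared norm is the total cost at the leaves. Adding $\delta qb^2$ for the internal nodes proves the lemma. ∎

### 4.3 One sweep through the notebook

We now join many blocks $B$ into one move of the student.

**Lemma 3.** *For all $L\ge1$ and $\theta>0$ there are $\kappa>0$ and $n_0$ such that the following holds w.h.p. Take any $W$, with residual $R$, and any $\Xi$ supported on a set $M$, satisfying*

$$\|R\|,\|\Xi\|\le L\sqrt N,\qquad\max_{\mu\in M}\|R_{\{\mu\}}\|\le\kappa\sqrt N,\qquad\|\Xi R^\top\|\le\kappa N.\tag{8}$$

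*Then some list of at most $n_0$ bouts takes every $W'$ to weights $W''$ with*

$$\|W''-W-\Xi X^\top\|\le\big(\|W'-W\|^2+C\|\Xi\|^2\big)^{1/2}+\theta\sqrt N .$$

*Proof.* Take $\delta$ small, and apply Lemma 2 to $\lfloor\alpha/2\delta\rfloor$ fixed disjoint reserve sets. For any given $R$, one of them has $\|R_Z\|^2=O(\delta N)$. Put $M'=M\setminus Z$. We use $\lceil2\alpha/\gamma\rceil$ blocks of $q$ leaves each. Let $Q$ be the total number of leaves, and set $\kappa=\sqrt\delta/(2Q)$. Then $\|\Xi_{M'}R^\top\|=O(\sqrt\delta N)$.

**Choosing leaves.** Assign each memory of $M'$ to an independent uniform leaf. All blocks have size at most $\gamma N$ w.h.p. By Chebyshev's inequality, all leaves satisfy $\|R_G\|^2\le b^2:=2L^2N/Q$, except with probability $\kappa^2Q^2/L^2\le1/4$. Averaging over assignments also gives

$$\Big\langle\sum_G\|\Xi_GR_G^\top\|^2\Big\rangle\le\frac{\|\Xi_{M'}R^\top\|^2}{Q}+\kappa^2N\|\Xi\|^2=O(\delta N^2/Q).$$

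By Markov's inequality, some assignment meets the first two conditions and has this sum $O(\delta N^2/Q)$. Fix it.

Let $\sigma^2=\sqrt\delta N/Q$. On each leaf, obtain $V_G$ from $R_G$ by deleting singular values below $\sigma$. Obtain $\Xi_G'$ by projecting the rows of $\Xi_G$ off the row space of $V_G$. Then $\Xi_G'V_G^\top=0$, and

$$\|R_{M'}-V\|^2\le K\sqrt\delta N,\qquad\|\Xi_{M'}-\Xi'\|^2\le\sigma^{-2}\sum_G\|\Xi_GR_G^\top\|^2=O(\sqrt\delta N).\tag{9}$$

**Ordering blocks.** For blocks $B_i,B_j$, put $\Gamma_{ij}=X_{B_i}^\top\Pi_ZX_{B_j}$. Order the blocks by independent uniform time stamps. Given the stamp of $j$, the events "$i$ precedes $j$" are independent. Therefore

$$\Big\langle\sum_j\Big\|\sum_{i\prec j}\Xi'\Gamma_{ij}\Big\|^2\Big\rangle\le\sum_j\Big\|\sum_{i\ne j}\Xi'\Gamma_{ij}\Big\|^2+\sum_{i\ne j}\|\Xi'\Gamma_{ij}\|^2\le5\|X\|_{\rm op}^4\|\Xi\|^2 .$$

Fix an order that does no worse than this average.

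**The plan.** Start from $W$ with a bout on $Z$. Then apply Lemma 2 to each block in turn, using $V_{B_j}$ and $\Xi'_{B_j}$. When block $j$ begins, its residual is

$$R_{B_j}-R_ZX_Z^+X_{B_j}-\sum_{i\prec j}\Xi'\Gamma_{ij}.$$

By the bounds above, the blocks cost at most $C\|\Xi\|^2+O(\sqrt\delta N)$ in total. They end at $W+R_ZX_Z^++\Xi'X^\top\Pi_Z$.

One more step on $Z$ reaches $W+(\Xi'+\Xi_Z)X^\top$, at cost at most $2\|R_Z\|^2+C\|\Xi\|^2$. By Eq. (9), this endpoint is within $O(\delta^{1/4}\sqrt N)$ of $W+\Xi X^\top$. Apply Lemma 1(a), with $\delta$ small enough. ∎

### 4.4 Steering the student

The main errors in Lemma 3 add in squares, so slow paths can be followed accurately. Suppose $W_0=0$ and $W_{i+1}=W_i+\Xi_iX^\top$ for $i<n$, with $\|\Xi_i\|\le L\sqrt N/n$. Suppose each step satisfies Eq. (8), with the $\kappa$ belonging to $\theta=n^{-2}$. By induction, a bounded number of bouts ends within

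$$\big(L\sqrt{C/n}+1/n\big)\sqrt N\tag{10}$$

of $W_n$. By Lemma 1(b), it remains to find such paths with $L$ independent of $n$.

*Proof of Theorem 2(a).* Take $W_i=(i/n)W^\dagger$ and $M=\{\mu:\|W^\dagger x^\mu\|\le\kappa\sqrt N/2\}$. This set omits $O(\kappa^{-2})$ memories, and the middle condition of Eq. (8) holds on it.

Write $Y=\bar WX+\sqrt N\,\Sigma X'$. Here $\Sigma$ is the invertible diagonal matrix of noise standard deviations, and $X'$ has i.i.d. $\mathcal N(0,1/N)$ entries. Stack $X_M$ on $X'_M$. By a union bound over the polynomially many possible $M$, w.h.p. all $N+K$ singular values of the stack exceed $(\sqrt\alpha-1)/2$. Also $\|\bar W\|=O(\sqrt N)$ w.h.p. We can therefore solve

$$\Xi_iX^\top=\frac{W^\dagger}{n},\qquad\Xi_iX'^\top=\frac{W^\dagger(W_i-\bar W)^\top\Sigma^{-1}}{n\sqrt N}$$

with $\Xi_i$ supported on $M$ and $\|\Xi_i\|=O(\sqrt N/n)$. These equations give $\Xi_i(Y-W_iX)^\top=0$, so Eq. (10) applies. ∎

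*Proof of Theorem 2(b).* Write $U=W^\infty-W$, so that $R=UX$. A replay multiplies $U$ on the right by the contraction $I-\eta x^\mu x^{\mu\top}$. Thus $UU^\top$ cannot increase, and $W$ stays in $\mathcal C$.

For the converse, w.h.p. $\|X^+\|_{\rm op}=O(1)$. An increment $dU$ within the span of the inputs corresponds to $\Xi=-dU(X^+)^\top$, for which $\Xi R^\top=-dU\,U^\top$. We therefore seek a rotation from $U_0=W^\infty$ toward $U_1=W^\infty-W^\dagger$. The surplus norm will be placed on a few memories and removed at the end.

Fix $2K$ disjoint sets of $d$ memories each, with union $D$, and put $\kappa_0=1/d$. Sum the inputs in each set and divide by $\sqrt d$. The resulting vectors are orthonormal up to $o(1)$, and their overlaps with any input have magnitude at most $d^{-1/2}+o(1)$. Make them the rows of two $K\times N$ matrices $H_1,H_2$, and define

$$U_a=(U_0U_0^\top)^{1/2}H_1,\qquad U_b=U_1+(U_0U_0^\top-U_1U_1^\top)^{1/2}H_2 .$$

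All columns of $U_0X$ and $U_1X$ have norm at most $\sqrt N/d$. So $\|U_iH_j^\top\|=O(\sqrt{N/d})$ for $i=0,1$ and $j=1,2$. It follows that both pairs $(U,U')=(U_0,U_a)$ and $(U_a,U_b)$ satisfy

$$\|UU^\top-U'U'^\top\|+\|UU'^\top\|=O(N/\sqrt d),\tag{11}$$

and all columns of $UX$ and $U'X$ have norm $O(\sqrt{N/d})$.

Join each pair by the quarter circle $U\cos\varphi+U'\sin\varphi$. Concatenating them gives a path $U(\varphi)$, $0\le\varphi\le\pi$. For large even $n$, put $h=\pi/n$ and

$$W_i=W^\infty-U(ih)/\cos^ih .$$

The $i$th increment $dU$ is $\dot U(ih)\tan h/\cos^ih$, where $\dot U$ is the right derivative. It has norm $O(\sqrt N/n)$, because $\cos^{-n}h=1+O(1/n)$. By Eq. (11), $\|\dot UU^\top\|=O(N/\sqrt d)$ along the path. So Eq. (8) holds once $d$ is large in terms of $\kappa$. By Eq. (10), bouts bring $U$ within $O(\sqrt{N/n})$ of $U_b$.

A final bout on $D$ multiplies $U$ by $\Pi_D$. We have $U_b\Pi_D=U_1\Pi_D$ and

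$$\|U_1\Pi_D-U_1\|\le2\|U_1X_D\|=O(\sqrt{N/d}).$$

Choose $n$ large, and then $d$ large. ∎

### 4.5 Reaching the Bayes-optimal weights

*Proof of Theorem 1.* Given $X$, the rows $y_k$ are independent centered Gaussians with covariances $(I+\mathcal S_kX^\top X)/(1+\mathcal S_k)$. So the rows $r_k^*$ of the optimal residual $R^*$ are independent centered Gaussians with covariance at most $I$. W.h.p. their entries are $O(\sqrt{\log N})$, and $\|W^*\|=O(\sqrt N)$.

For $\alpha>1$, apply Theorem 2(a).

For $\alpha<1$, take $W^\dagger=W^*+\lambda(W^\infty-W^*)$ with small $\lambda>0$. Then $U_0=YX^+$ and $U_1=(1-\lambda)R^*X^+$. By conditional independence of the rows, the off-diagonal entries of $U_0U_0^\top$ and $U_1U_1^\top$ are $o(N)$ w.h.p. Eq. (2) gives $\|r_k^*X^+\|\le\|y_kX^+\|$, and the latter is of order $\sqrt N$. Hence $W^\dagger\in\mathcal C$ w.h.p. Its residual is $(1-\lambda)R^*$, so Theorem 2(b) applies. Finally, $\|W^\dagger-W^*\|=O(\lambda\sqrt N)$.

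For $\alpha=1$, discard a fixed set $D$ of $\lfloor\lambda N\rfloor$ memories and apply the previous case. By the normal equations, discarding changes $w_k^*$ by at most $\mathcal S_k\|(r_k^*)_DX^\top\|$, which is $O(\sqrt{\lambda N})$ w.h.p. Take $\lambda$ small. ∎

## 5 The cost of regulation

We show that at low load, unless replay is very long, all relationships in a memory are consolidated by nearly the same fraction.

### 5.1 Crosstalk along an arbitrary sequence

We may assume that $\sqrt\alpha(1+\log T)$ is below a small absolute constant, since otherwise Eq. (3) is trivial. Put $E=X^\top X-I$, and let $\chi_k$ be the largest operator norm of a principal submatrix of $E$ of size at most $k$. The singular value bound with $t^2=4k\log(eP/k)$, and a union bound, give w.h.p.

$$\chi_k\le9\sqrt{k\log(eP/k)/N}\qquad(1\le k\le P).$$

With $C$ now denoting absolute constants, it follows that

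$$\|E\|_{\rm op}\le\beta:=\sum_{j\ge0:\ 2^j\le TP}\chi_{2^{j+1}}\le C\sqrt\alpha\,(1+\log T)\le\tfrac18 .$$

Fix one output row $y$ and any sequence of $n\le TP$ replays. Write the weights after $t$ replays as $a(t)X^\top$, so the residual is $y-a-aE$. Replay $t$ adds $\eta r_t$ to one coordinate of $a$, where $r_t$ is the current residual of the replayed memory.

For an interval $(t_0,t_1]$, define three quantities:

- $\Lambda^2$ is the maximum, over partitions of the interval, of the sum of squared norms of the increments of $a$.
- $\mathcal D=\sum_t\eta r_t^2$, and $\mathcal D_\mu$ is the part due to replays of $\mu$.
- $h_\mu$ is the maximum of $|((a(t-1)-a(t_0))E)_\mu|$ over replays $t$ of $\mu$, or zero if there are none.

We claim that

$$\|h\|\le\beta\Lambda.\tag{12}$$

Split $(t_0,t-1]$ into dyadic intervals using the binary expansion of $t-1-t_0$. There is at most one of each length $2^j$, and it is the first half of a dyadic interval containing $t$. That larger interval involves at most $2^{j+1}$ memories. They include the memory replayed at $t$ and the support of the increment. Summing squares over these disjoint intervals, scale $j$ contributes at most $\chi_{2^{j+1}}\Lambda$ to $\|h\|$. Summing over $j$ proves Eq. (12).

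Next we bound $\Lambda$. Let $c$ be the residual of $\mu$ at time $t_0$, and let $b=a_\mu(t_1)-a_\mu(t_0)$. If a replay $t$ of $\mu$ moves $a_\mu-a_\mu(t_0)$ across a value $z$, then $|c-z|\le|r_t|+h_\mu$, because $\eta\le1$. This move has length $\eta|r_t|$, and the moves cover the segment between $0$ and $b$. Integrating over that segment,

$$\mathcal D_\mu\ge\int(|c-z|-h_\mu)\,dz\ge\frac{b^2}4-h_\mu|b|\ge\frac{b^2}8-2h_\mu^2 .$$

With Eq. (12), this gives $\|a(t_1)-a(t_0)\|^2\le8\mathcal D+16\beta^2\Lambda^2$ on every interval. Sum over a maximizing partition of $(0,n]$. Since $\Lambda^2$ is superadditive, the whole sequence satisfies

$$\Lambda^2\le8\mathcal D+\Lambda^2/4 .$$

Each replay lowers the squared distance to $yX^+$ by $\eta(2-\eta\|x^\mu\|^2)r_t^2\ge\frac78\eta r_t^2$. That squared distance starts at no more than $\frac87\|y\|^2$. Hence $\mathcal D\le(8/7)^2\|y\|^2$, and so $\Lambda\le4\|y\|$.

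### 5.2 Generalization error under the two policies

*Proof of Theorem 3.* A replay of $\mu$ sets $a_\mu\leftarrow(1-\eta)a_\mu+\eta(y_\mu-(aE)_\mu)$. If $\mu$ is replayed $n_\mu$ times, put $p_\mu=1-(1-\eta)^{n_\mu}$. Then $|a_\mu(n)-p_\mu y_\mu|\le h_\mu$, with $h$ taken over $(0,n]$. For every output $k$, therefore,

$$\|a_k-p\odot y_k\|\le4\beta\|y_k\|,\tag{13}$$

where $\odot$ is the entrywise product. The vector $p$ is the same for all outputs.

By Eq. (2), the optimal coefficients are $a_k^*=s_ky_k(I+s_kE)^{-1}$, so $\|a_k^*-s_ky_k\|\le2\beta\|y_k\|$. Minimizing over each $p_\mu$ gives

$$\sum_{k=1}^2\|p\odot y_k-s_ky_k\|^2\ge(s_1-s_2)^2\sum_\mu\frac{Y_{1\mu}^2Y_{2\mu}^2}{Y_{1\mu}^2+Y_{2\mu}^2}.$$

Given $\bar W$, the pairs $(Y_{1\mu},Y_{2\mu})$ are i.i.d. Gaussians whose covariance tends to the identity. For a standard pair, polar coordinates show that the summand has mean $1/4$. The sum is thus $(1/4+o(1))P$ w.h.p.

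Also $\|y_k\|^2=(1+o(1))P$, and the singular values of $X$ lie within $\beta$ of one. The triangle inequality gives Eq. (3).

For student-regulated replay, apply Eq. (13) to each output separately, with $T=1$ and $\eta=s_k$. The case $s_k=0$ is trivial. Now $p_\mu=s_k$, so $\|a_k-a_k^*\|\le6\beta\|y_k\|$ and $\Delta\le CK\alpha^2$. ∎

## 6 Comparison to past theoretical results

**Early stopping.** Uniform replay with early stopping approximates ridge regression for one relationship [1, 3]. Ali et al. bound its risk by 1.69 times that of ridge [4]. Sonthalia et al. recover ridge exactly by giving different weight directions different learning rates [5]. Theorem 1 leaves the learning rule untouched, makes the gap arbitrarily small, and does so for several different ridge penalties with a single sequence.

**Control by example order.** Iterative machine teaching selects examples to move a learner toward a target [6]. Shumailov et al. showed experimentally that chosen sequences of clean data can implant behaviors, by matching natural gradients to desired ones [7]. Here, at any moment, the $P$ available gradients span at most $P$ of the $KN$ weight directions. Theorem 2(a) nevertheless gives approximate control of all of them as soon as $\alpha>1$, for every fixed $K$. Part (b) shows that this load threshold is sharp.

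**Products of projections.** Rotating a vector by many projections with little loss of norm is a classical idea, which we borrow in Section 4.4. It underlies divergent products of projections [8, 9] and worst-case forgetting in linear regression [10]. Those constructions use specially designed subspaces at very small angles. Taking $W^\dagger=2W^\infty$ in the proof of Theorem 2(b) shows that products of projections can nearly reverse a vector even for Gaussian hyperplanes whose normals have condition number close to one.

Oswald showed, with constructed matrices, that update order can have logarithmically growing effects in well-conditioned systems [11]. That example and Menshov's divergent orthogonal series inspired our use of many scales. Random reordering, used in Lemma 3, appears in [12]. Eq. (12) adapts the Rademacher–Menshov chaining argument. To our knowledge, the construction in Lemma 2 and Theorems 1–3 are new.

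## 7 Implications for the regulation of consolidation

Within this model, differing predictability inside a memory does not make neocortical regulation logically necessary. The argument for it is one of efficiency. Eq. (13) also makes a prediction. With nearly orthogonal memories, moderate replay, and a common learning rate, the components of a typical memory should consolidate by nearly the same fraction, however replay is prioritized. A large dissociation in that regime would point to differences downstream of the hippocampus.

Theorems 1 and 2 are existence results. Their constants, including the required network size, are enormous, and we do not propose the sequences as a biological algorithm. The optimal number of epochs, and the behavior when $K$ grows with $N$, remain open.
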